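\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Prop}{Proposition}
\newtheorem{Rk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\ucp}{\overset{u.c.p}{\Longrightarrow}}
\newcommand{\stab}{\overset{\mathcal{L}-s}{\Longrightarrow}}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{A short proof of the central limit theorem for power variations
of a class of Brown-Resnick processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\eta$ be a simple max-stable process on $[0,1]$ whose spectral process is
an exponential Brownian martingale with a positive non-random volatility $H$.
Robert (2018) obtained a central limit theorem for the realized power
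variations of $\log\eta$, with a bias given by local times, for integer powers
and for $H$ H\"older with exponent larger than $1/2$. We give a short proof that
uses only textbook stochastic calculus. A compactness argument reduces the
identification of the bias to the case of two spectral processes, which is
settled by one second moment estimate. The same proof covers every real power
$p>0$ and every H\"older exponent larger than $1/4$.
\end{abstract}

\section{Introduction}

Sums of powers of absolute increments are the basic statistics of a process
observed at high frequency, and their limit theory for It\^o semimartingales is
set out in Jacod and Protter (2011). The max-stable process of Brown and Resnick
(1977), later generalized by Kabluchko, Schlather and de Haan (2009), lies
outside this theory. It is a maximum of diffusions, so its finite variation part
contains local times. Robert (2018) found that these local times produce a
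random bias in the central limit theorem for the power variations of its
logarithm. His main result (Proposition 4; all numbers refer to the arXiv
version) concerns integer powers, and spectral processes that are exponential
martingales with a positive non-random volatility $H$, H\"older with exponent
$\alpha>1/2$. Local times play a related role for planar Brown-Resnick fields in
Chenavier and Robert (2025), and for the oscillating Brownian motion in Lejay and
Pigato (2018).

Robert's proof is the only one we know of. It treats constant $H$ first, and
splits each increment according to the spectral processes that attain the
maximum at its two ends. This leaves a remainder involving three spectral
processes. The drift is removed, and later $H$ is frozen on each sampling
interval, by binomial expansions. Their terms are controlled with the explicit
conditional law of an increment, derived from Dombry and Eyi-Minko (2013).
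The bias is identified by two variants of a theorem of Jacod (1998) on the
approximation of local times, one with random weights and one with a kernel
that also depends on time.

The purpose of this paper is to give a simpler proof, which works for all real
$p>0$ and all $\alpha>1/4$. We write $\log\eta=\log\eta_0+G+\Lambda/2$, where $G$
is a Gaussian process with independent increments and $\Lambda$ is a sum of local
times. The power variation of $G$ is a sum of independent variables, so the only
real task is to compare it with that of $\log\eta$. The error in this comparison
is additive in time, and $[0,1]$ is covered by finitely many intervals on each of
which only two spectral processes matter. Hence it suffices to treat two
processes, and neither random weights nor a remainder appear. For two processes,
Brownian scaling gives the exact conditional law of each error term, so $H$ need
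not be frozen and $|x|^p$ is never expanded. A second moment estimate then
concludes. We use neither the finite-dimensional laws of $\eta$ nor any theorem
on the approximation of local times.

Several ideas come from earlier work. The comparison with the increments of the
leading spectral process, the kernel $\Psi_p$ below, and the appeal to the
polarity of points in the plane are due to Robert (2018). Centering a kernel by a
multiple of the local time, and using the faster decay of the heat semigroup on
functions of integral zero, is the method of Jacod (1998); the little we need of
it is proved in full. The martingale that gives uniformity in time is the
classical device of Gordin (1969). For finitely many semimartingales,
decompositions of the maximum by means of local times can be found in Banner and
Ghomrasni (2008) and Ghomrasni and Menoukeu Pamen (2010).

Section 2 fixes the model and lists the classical facts that we use. Section 3
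states the results, first for two processes and then for Brown-Resnick
processes. The proofs are in the Appendix.

\section{Setting, notation and assumptions}

Let $(\Omega,\F,(\F_t)_{t\in[0,1]},\PP)$ be a filtered probability space, whose
filtration we augment in the usual way. It carries independent standard
$(\F_t)$-Brownian motions $W_1,W_2,\dots$ and an $\F_0$-measurable enumeration
$(R_j)_{j\ge1}$ of a Poisson point process on $(0,\infty)$ with mean measure
$dr/r^2$. \emph{Throughout, $p>0$ is a real number and $H:[0,1]\to(0,\infty)$ is
non-random and continuous.} H\"older continuity is needed only in Proposition
\ref{main}. Put
\[
\tau_t=\int_0^tH_s^2\,ds,\qquad
Z_{j,t}=\log R_j+\int_0^tH_s\,dW_{j,s},\qquad
Z_{k\backslash j}=Z_k-Z_j .
\]
The Brown-Resnick process with spectral processes
$V_{j,t}=\exp(\int_0^tH_s\,dW_{j,s}-\tau_t/2)$ is
\[
\eta=\bigvee_{j\ge1}R_jV_j,\qquad\text{so that}\qquad
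\log\eta=\bigvee_{j\ge1}Z_j-\frac{\tau}{2}.
\]

The local time at level $x$ of a continuous semimartingale $X$ is defined by
Tanaka's formula
\[
(X_t-x)_+=(X_0-x)_++\int_0^t\I_{\{X_s>x\}}\,dX_s+\tfrac12L^x_{X,t}.
\]
The measure $dL^x_X$ is carried by $\{t:X_t=x\}$, and
$\int_\R L^x_{X,t}\,dx=\langle X\rangle_t$; see Section VI.1 in Revuz and Yor
(1999). Besides L\'evy's characterization of Brownian motion, Girsanov's theorem
and Doob's inequality, we use the following facts. The first three are in
Chapters IV and V of Revuz and Yor (1999). The last one is Donsker's theorem
under Lyapunov's condition; see Section VII.5 in Jacod and Shiryaev (2003).

\begin{itemize}
\item[(F1)] A planar Brownian motion started away from the origin almost surely
never visits it.
\item[(F2)] Almost surely, a continuous martingale is constant on every interval
on which its bracket is constant.
\item[(F3)] If $W$ is a Brownian motion, the variables
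$\exp(\int_0^1\theta_s\,dW_s-\frac12\int_0^1\theta_s^2\,ds)$, with $\theta$ a
non-random step function, span a dense subspace of $L^2(\sigma(W))$.
\item[(F4)] For each $n$, let $\zeta^n_1,\dots,\zeta^n_n$ be independent and
centered. Suppose that $\sum_i\E[(\zeta_i^n)^4]\to0$ and that
$\sum_{i<\lfloor nt\rfloor}\E[(\zeta_i^n)^2]\to v_t$ for all $t$, with $v$
continuous. Then $\sum_{i<\lfloor nt\rfloor}\zeta_i^n$ converges in law, in the
Skorokhod space $D[0,1]$, to the continuous centered Gaussian process with
independent increments and variance $v_t$.
\end{itemize}

\section{Asymptotic behavior of the normalized power variations}

We call $[(i-1)/n,i/n]$ the $i$-th cell, and set
\[
\Delta_i^nX=X_{i/n}-X_{(i-1)/n},\qquad
B(p,X)^n_t=n^{p/2-1}\sum_{i=1}^{\lfloor nt\rfloor-1}|\Delta_i^nX|^p .
\]
The symbol $\ucp$ stands for convergence in probability, uniformly on $[0,1]$.
The symbol $\stab$ stands for $\F$-stable convergence in $D[0,1]$. Thus
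$X^n\stab\tilde X$, with $\tilde X$ defined on an extension of the probability
space, means that $\E[Uf(X^n)]\to\tilde\E[Uf(\tilde X)]$ for every bounded
$\F$-measurable $U$ and every bounded continuous $f$. If moreover $b^n\ucp b$
with $b$ continuous, then $X^n+b^n\stab\tilde X+b$; see Section 2.2.1 in Jacod
and Protter (2011).

The constants are those of Robert (2018). Let $N,N'$ be independent standard
Gaussian variables and $m_p=\E|N|^p$. For $\sigma>0$, put
\begin{gather*}
\Psi_p(x,y,w)=(|y+w|^p-|x|^p)\,\I_{\{x-y\le w\le0\}}
+(|x-w|^p-|y|^p)\,\I_{\{0\le w\le x-y\}},\\
\varphi_{p,\sigma}(w)=\E[\Psi_p(\sigma N,\sigma N',w)],\qquad
\lambda(\varphi_{p,\sigma})=\int_\R\varphi_{p,\sigma}(w)\,dw,\qquad
c_p=\tfrac12\lambda(\varphi_{p,1}).
\end{gather*}
The integral converges because
$|\Psi_p(x,y,w)|\le2(|x|+|y|)^p\,\I_{\{|w|\le|x-y|\}}$. From
$\varphi_{p,\sigma}(w)=\sigma^p\varphi_{p,1}(w/\sigma)$ we get
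\begin{equation}\label{scal}
\lambda(\varphi_{p,\sigma})=2c_p\,\sigma^{p+1}.
\end{equation}

\subsection{The maximum of two independent Brownian martingales}

Let $h_i=(n\Delta_i^n\tau)^{1/2}$, where the dependence on $n$ is left implicit.
By the mean value theorem, $h_i$ is a value taken by $H$ on the $i$-th cell. For a
continuous process $X$ and a continuous nondecreasing process $A$, define
\begin{align*}
\xi_i^n(X,A)&=n^{(p-1)/2}\Big(|\Delta_i^nX|^p
-\big|\Delta_i^nX-\tfrac12\Delta_i^nA\big|^p\Big)-c_p\,h_i^{p-1}\Delta_i^nA,\\
e_n(X,A)&=\max_{k\le n}\Big|\sum_{i=1}^k\xi_i^n(X,A)\Big| .
\end{align*}
When $e_n(X,A)$ is small, the effect on the power variation of subtracting $A/2$
from $X$ is almost linear in $A$. The next estimate is the core of the proof.

\begin{Prop}\label{two}
Let $Y_{l,t}=Y_{l,0}+\int_0^tH_s\,dW_{l,s}$, $l=1,2$, with arbitrary
$\F_0$-measurable initial values. There is a constant $C$, depending only on $p$
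and $H$, such that for $n\ge2$
\[
\E\big[e_n(Y_1\vee Y_2,\,L^0_{Y_2-Y_1})^2\big]\le C\,\frac{\log n}{\sqrt n}.
\]
\end{Prop}

\subsection{The logarithm of the Brown-Resnick processes}

We define the total local time of the ties for the maximum,
\[
\Lambda_t=\sum_{j\ge1}\sum_{k>j}\int_0^t
\I_{\{Z_{j,s}\wedge Z_{k,s}>\vee_{l\ne j,k}Z_{l,s}\}}\,
dL^0_{Z_{k\backslash j},s},
\]
and, for $j<k$, the set of times at which no other index attains the maximum,
\[
O_{jk}=\Big\{t\in[0,1]:\ Z_{j,t}\vee Z_{k,t}>\bigvee_{l\ne j,k}Z_{l,t}\Big\}.
\]

\begin{Prop}\label{loc}
Almost surely, the sets $O_{jk}$ form an open cover of $[0,1]$, and
\begin{equation}\label{local}
\log\eta=Z_j\vee Z_k-\tau/2\quad\text{and}\quad
d\Lambda=dL^0_{Z_{k\backslash j}}\qquad\text{on }O_{jk}.
\end{equation}
In particular $\Lambda$ is finite and continuous. Moreover there is a standard
$(\F_t)$-Brownian motion $\Wb$ such that
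\begin{equation}\label{dec}
\log\eta=\log\eta_0+G+\tfrac12\Lambda,\qquad\text{where}\quad
G_t=\int_0^tH_s\,d\Wb_s-\tfrac12\tau_t .
\end{equation}
\end{Prop}

Propositions \ref{two} and \ref{loc} identify the bias as a limit in probability.

\begin{Prop}\label{bias}
As $n\to\infty$,
\[
\sqrt n\,\big(B(p,\log\eta)^n_t-B(p,G)^n_t\big)\ \ucp\
c_p\int_0^tH_s^{p-1}\,d\Lambda_s .
\]
\end{Prop}

Adding the Gaussian fluctuations of $B(p,G)^n$ gives the main result.

\begin{Prop}\label{main}
Let $p>0$ be real, and let $H$ be positive, non-random and H\"older with exponent
$\alpha>1/4$. Then
\[
B(p,\log\eta)^n_t\ucp m_p\int_0^tH_s^p\,ds,\qquad
\sqrt n\Big(B(p,\log\eta)^n_t-m_p\int_0^tH_s^p\,ds\Big)\stab\tilde X_t .
\]
Given $\F$, the limit $\tilde X$ is a continuous Gaussian process with
independent increments, and
\begin{align*}
\tilde\E[\tilde X_t\,|\,\F]&=\frac12\sum_{j\ge1}\sum_{k>j}\int_0^t
\frac{\lambda(\varphi_{p,H_s})}{H_s^2}\,
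\I_{\{Z_{j,s}\wedge Z_{k,s}>\vee_{l\ne j,k}Z_{l,s}\}}\,
dL^0_{Z_{k\backslash j},s},\\
\tilde{\mathbb V}[\tilde X_t\,|\,\F]&=(m_{2p}-m_p^2)\int_0^tH_s^{2p}\,ds .
\end{align*}
\end{Prop}

\begin{Rk}
For integer $p\ge1$ and $\alpha>1/2$ this is Proposition 4 of Robert (2018), and
constant $H$ gives his Proposition 3. The extension to real $p\ge1$ was
anticipated in his Remark 1.
\end{Rk}

\section{Appendix}

The letter $C$ denotes positive constants that depend only on $p$ and $H$.

\subsection{Proof of Proposition \ref{two}}

Step 1) \emph{One cell.} Let $\beta,\beta'$ be independent standard Brownian
motions. For $w\in\R$, put
\[
M_w=\beta_1\vee(w+\beta'_1)-w_+,\qquad
\ell_w=L^{-w}_{\beta'-\beta,1},\qquad
\Xi_w=|M_w|^p-|M_w-\tfrac12\ell_w|^p-c_p\ell_w .
\]
We claim that
\begin{equation}\label{cell}
\E|\Xi_w|^r\le Ce^{-w^2/8}\quad(r=1,2),\qquad\qquad
\int_\R\E[\Xi_w]\,dw=0 .
\end{equation}
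Tanaka's formula gives
\[
M_w-\tfrac12\ell_w=\int_0^1\I_{\{w+\beta'_s\le\beta_s\}}\,d\beta_s
+\int_0^1\I_{\{w+\beta'_s>\beta_s\}}\,d\beta'_s ,
\]
which is standard Gaussian by L\'evy's characterization. As
$|M_w|\le|\beta_1|+|\beta'_1|$, each moment of $M_w$, $\ell_w$ and $\Xi_w$ is
bounded uniformly in $w$. Moreover $\ell_w=0$, and hence $\Xi_w=0$, unless
$\beta'-\beta$ visits $-w$ during $[0,1]$. By the reflection principle, such a
visit has probability at most $e^{-w^2/4}$. The Cauchy-Schwarz inequality now
gives the bound in (\ref{cell}).

Next, $|M_w|^p-\Psi_p(\beta_1,\beta'_1,w)$ equals $|\beta_1|^p$ if $w<0$ and
$|\beta'_1|^p$ if $w>0$. Both have mean $m_p$, as does $|M_w-\ell_w/2|^p$.
Therefore $\E[\Xi_w]=\varphi_{p,1}(w)-c_p\E[\ell_w]$ for $w\ne0$. Since
$\int\ell_w\,dw=\langle\beta'-\beta\rangle_1=2$ and
$\lambda(\varphi_{p,1})=2c_p$, the integral in (\ref{cell}) vanishes.

\medskip
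Step 2) \emph{Scaling.} Write $X=Y_1\vee Y_2$, $D=Y_2-Y_1$,
$\xi_i=\xi_i^n(X,L^0_D)$ and $w_i=\sqrt n\,D_{(i-1)/n}/h_i$. On the $i$-th cell,
$Y_1$ and $Y_2$ move as independent Brownian motions run with a non-random clock
for a total time $h_i^2/n$. So, given $\F_{(i-1)/n}$, the pair
$(\Delta_i^nX,\Delta_i^nL_D^0)$ has the law of $n^{-1/2}h_i(M_w,\ell_w)$, and
$\xi_i$ has the law of $n^{-1/2}h_i^p\,\Xi_w$, both taken at $w=w_i$. We deduce
that, for $r=1,2$ and $0\le k<i\le n$,
\begin{equation}\label{bounds}
\E|\xi_i|^r\le\frac{C}{n^{r/2}\sqrt i},\qquad\qquad
\big|\E[\xi_i\,|\,\F_{k/n}]\big|\le\frac{C}{\sqrt n\,(i-k)} .
\end{equation}
Indeed, the first bound for $i=1$ and the second for $k=i-1$ are immediate from
(\ref{cell}). If $k\le i-2$, then given $\F_{k/n}$ the variable $w_i$ is Gaussian
with variance $2(h_{k+1}^2+\dots+h_{i-1}^2)/h_i^2\ge(i-k)/C$. Whatever its mean,
its density $q$ satisfies $q\le C(i-k)^{-1/2}$ and $|q'|\le C(i-k)^{-1}$. The
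estimate on $q$ with $k=0$, together with (\ref{cell}), gives the first bound. The
second one follows from
\[
\Big|\int\E[\Xi_w]\,q(w)\,dw\Big|
=\Big|\int\E[\Xi_w]\,\big(q(w)-q(0)\big)\,dw\Big|
\le\frac{C}{i-k}\int|w|e^{-w^2/8}\,dw .
\]

\medskip
Step 3) \emph{Summation.} Let $S_k=\xi_1+\dots+\xi_k$ and
$\rho_k=\E[S_n-S_k\,|\,\F_{k/n}]$. Summing (\ref{bounds}) over $i$, we obtain
\[
\sum_{i=1}^n\E[\xi_i^2]\le\frac{C}{\sqrt n},\qquad
\sum_{i=1}^n\E|\xi_i|\le C,\qquad
\max_{k\le n}|\rho_k|\le C\,\frac{\log n}{\sqrt n}\quad\text{a.s.}
\]
Hence
\[
\E[S_n^2]=\sum_{i=1}^n\E[\xi_i^2]+2\sum_{i=1}^n\E[\xi_i\rho_i]
\le C\,\frac{\log n}{\sqrt n}.
\]
Finally $S_k=\E[S_n\,|\,\F_{k/n}]-\rho_k$, so Doob's inequality yields
$\E[\max_kS_k^2]\le8\,\E[S_n^2]+C(\log n)^2/n$, which proves the
proposition.\fin

\subsection{Proof of Proposition \ref{loc}}

Step 1) \emph{The cover.} For $\varepsilon>0$, the expected number of indices $j$
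with $R_j\sup_tV_{j,t}>\varepsilon$ is $\E[\sup_tV_{1,t}]/\varepsilon$, which is
finite by Doob's inequality. So $\sup_tZ_{j,t}\to-\infty$ almost surely as
$j\to\infty$. Each of $\bigvee_lZ_l$ and $\bigvee_{l\ne j,k}Z_l$ is then the
maximum of finitely many continuous functions, and $O_{jk}$ is open in $[0,1]$.

For distinct $j,k,l$, given $\F_0$, the process
\[
\big((Z_j-Z_k)/\sqrt2,\ (Z_j+Z_k-2Z_l)/\sqrt6\big)
\]
is a planar Brownian motion run with the clock $\tau$. It starts away from the
origin because $R_j\ne R_k$. By (F1), almost surely no three of the $Z_j$ ever
coincide. At every time $t$ the maximum is thus attained by one or two indices,
and $t\in O_{jk}$ for any pair $j<k$ that contains them.

\medskip
Step 2) \emph{Proof of (\ref{local}).} The first identity is clear. For the
second, recall that $dL^0_{Z_{k'\backslash j'}}$ is carried by
$\{Z_{j'}=Z_{k'}\}$. So the term $(j',k')$ of $d\Lambda$ is the restriction of
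this measure to the times at which the set of maximizing indices is exactly
$\{j',k'\}$. If $(j',k')\ne(j,k)$, no such time lies in $O_{jk}$. If
$(j',k')=(j,k)$, every time in $O_{jk}\cap\{Z_j=Z_k\}$ is such a time. This proves
(\ref{local}). Extracting a finite subcover shows that $\Lambda$ is finite and
continuous.

\medskip
Step 3) \emph{Proof of (\ref{dec}).} Let $J_t$ be the smallest maximizing index
at time $t$, and
\[
\Wb_t=\sum_{j\ge1}\int_0^t\I_{\{J_s=j\}}\,dW_{j,s}.
\]
The terms are orthogonal continuous martingales whose brackets add up to $t$. So
the series converges in $L^2$, uniformly in $t$, and $\Wb$ is a Brownian motion.
For $j<k$, Tanaka's formula gives
\[
d\big(Z_j\vee Z_k-\tfrac12L^0_{Z_{k\backslash j}}\big)-H\,d\Wb
=H\big(\I_{\{Z_k\le Z_j\}}\,dW_j+\I_{\{Z_k>Z_j\}}\,dW_k-d\Wb\big).
\]
On $O_{jk}$ we have $J=j$ if $Z_k\le Z_j$, and $J=k$ otherwise. Thus the bracket
of the martingale on the right is constant on every interval contained in
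$O_{jk}$. By (F2) and (\ref{local}), so is $\log\eta-\Lambda/2-G$. This process is
therefore locally constant on $[0,1]$, hence constant.\fin

\subsection{Proof of Proposition \ref{bias}}

Step 1) \emph{One pair.} Fix $j<k$. Under the equivalent probability with density
\[
\exp\Big(\frac12\int_0^1H_s\,d(W_j+W_k)_s-\frac{\tau_1}{4}\Big),
\]
the processes $W_{l,t}-\frac12\int_0^tH_s\,ds$, $l=j,k$, are independent
$(\F_t)$-Brownian motions. So Proposition \ref{two} applies to $Z_j-\tau/2$ and
$Z_k-\tau/2$. An equivalent change of probability alters neither local times nor
convergence in probability. Hence, under $\PP$,
\[
e_n^{jk}:=e_n\big(Z_j\vee Z_k-\tau/2,\ L^0_{Z_{k\backslash j}}\big)\to0
\quad\text{in probability.}
\]

\medskip
Step 2) \emph{Patching.} For an integer $K\ge2$, let $E_K$ be the event that each
of the intervals
\[
I_u=[(u-2)/K,\,u/K]\cap[0,1],\qquad u=1,\dots,K,
\]
is contained in some $O_{jk}$ with $j<k\le K$. By Proposition \ref{loc} and
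Lebesgue's number lemma, applied to a finite subcover, almost surely $E_K$ holds
for all large $K$. Thus $\PP(E_K)\to1$.

Let $n\ge K$, and split $\{1,\dots,n\}$ into the $K$ blocks
$\{i:(u-1)/K<i/n\le u/K\}$. All cells of the $u$-th block lie in $I_u$. If
$I_u\subset O_{jk}$, then (\ref{local}) shows that, throughout this block,
\[
\xi_i^n(\log\eta,\Lambda)
=\xi_i^n\big(Z_j\vee Z_k-\tau/2,\ L^0_{Z_{k\backslash j}}\big).
\]
A sum of consecutive terms of the block is then at most $2e_n^{jk}$ in absolute
value. Consequently
\[
e_n(\log\eta,\Lambda)\le2K\max_{j<k\le K}e_n^{jk}\qquad\text{on }E_K .
\]
Letting $n\to\infty$ and then $K\to\infty$, we get $e_n(\log\eta,\Lambda)\to0$ in
probability. Now, by (\ref{dec}),
\[
\sqrt n\,\big(B(p,\log\eta)^n_t-B(p,G)^n_t\big)
=\sum_{i<\lfloor nt\rfloor}\xi_i^n(\log\eta,\Lambda)
+c_p\sum_{i<\lfloor nt\rfloor}h_i^{p-1}\Delta_i^n\Lambda .
\]
The last sum is a Riemann-Stieltjes sum. It converges to
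$\int_0^tH_s^{p-1}d\Lambda_s$ uniformly in $t$, since $H^{p-1}$ and $\Lambda$ are
continuous.\fin

\subsection{Proof of Proposition \ref{main}}

Put $T^n_t=\sqrt n\,(B(p,G)^n_t-m_p\int_0^tH_s^p\,ds)$. Let $T$ be a continuous
centered Gaussian process with independent increments and variance
$v_t=(m_{2p}-m_p^2)\int_0^tH_s^{2p}ds$, defined on an extension and independent
of $\F$. We first show that $T^n\stab T$.

\medskip
Step 1) \emph{Centering.} Taylor's formula for $x\mapsto x^{p/2}$ on
$[\min H^2,\max H^2]$ gives, for $s$ in the $i$-th cell and uniformly in $i$ and
$s$,
\[
H_s^p=h_i^p+\tfrac p2\,h_i^{p-2}(H_s^2-h_i^2)+O(n^{-2\alpha}).
\]
By the definition of $h_i$, the middle term has integral zero over the cell. As
$\alpha>1/4$,
\begin{equation}\label{center}
\sup_t\Big|\frac1n\sum_{i<\lfloor nt\rfloor}h_i^p-\int_0^tH_s^p\,ds\Big|
=O(n^{-2\alpha}+n^{-1})=o(n^{-1/2}).
\end{equation}

\medskip
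Step 2) \emph{Stable convergence.} Fix a bounded continuous function $f$ on
$D[0,1]$. We must prove that, for every bounded $\F$-measurable $U$,
\begin{equation}\label{mix}
\E[Uf(T^n)]\to\E[U]\,\tilde\E[f(T)].
\end{equation}
Since $T^n$ is $\sigma(\Wb)$-measurable, we may replace $U$ by its conditional
expectation given $\sigma(\Wb)$. By (F3), it then suffices to treat
$U=\exp(\int_0^1\theta_s\,d\Wb_s-\frac12\int_0^1\theta_s^2\,ds)$, with $\theta$ a
non-random step function. For this $U$, (\ref{mix}) says that $T^n$ converges in
law to $T$ under the probability $U\cdot\PP$.

Under that probability, Girsanov's theorem gives
$\sqrt n\,\Delta_i^nG=h_i(N_i+\mu_i)$, where $N_1,\dots,N_n$ are independent
standard Gaussian variables and
\[
\mu_i=\frac{\sqrt n}{h_i}\int_{(i-1)/n}^{i/n}\big(H_s\theta_s-\tfrac12H_s^2\big)ds
=O(n^{-1/2})
\]
is non-random. For $a>0$, the function
$\mu\mapsto\E|N+\mu|^a=(2\pi)^{-1/2}\int|x|^ae^{-(x-\mu)^2/2}dx$ is smooth and
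even. Hence $\E|N+\mu_i|^a=m_a+O(1/n)$, uniformly in $i$. Consider the independent
centered variables
\[
\zeta_i^n=n^{-1/2}h_i^p\big(|N_i+\mu_i|^p-\E|N+\mu_i|^p\big).
\]
By (\ref{center}), $T^n_t-\sum_{i<\lfloor nt\rfloor}\zeta^n_i$ is a non-random
function of $t$ that tends uniformly to $0$. The variances of the $\zeta_i^n$,
$i<\lfloor nt\rfloor$, add up to $v_t+o(1)$, and their fourth moments add up to
$O(1/n)$. So (F4) gives (\ref{mix}).

\medskip
Step 3) \emph{Conclusion.} Combining $T^n\stab T$ with Proposition \ref{bias}, we
obtain
\[
\sqrt n\Big(B(p,\log\eta)^n_t-m_p\int_0^tH_s^p\,ds\Big)\ \stab\
\tilde X_t:=T_t+c_p\int_0^tH_s^{p-1}\,d\Lambda_s .
\]
By (\ref{scal}), $c_pH_s^{p-1}=\lambda(\varphi_{p,H_s})/(2H_s^2)$, so $\tilde X$ has
the stated conditional law. The supremum norms of the processes on the left are
bounded in probability, and dividing by $\sqrt n$ gives the law of large
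numbers.\fin

\begin{thebibliography}{99}

\bibitem{BG} Banner, A. D. and Ghomrasni, R. (2008). Local times of ranked
continuous semimartingales. \emph{Stochastic Processes and their Applications},
118, 1244--1253.

\bibitem{BR} Brown, B. M. and Resnick, S. I. (1977). Extreme values of
independent stochastic processes. \emph{Journal of Applied Probability}, 14,
732--739.

\bibitem{CR} Chenavier, N. and Robert, C. Y. (2025). Asymptotic properties of
maximum composite likelihood estimators for max-stable Brown-Resnick random
fields over a fixed-domain. arXiv:2503.05880.

\bibitem{DE} Dombry, C. and Eyi-Minko, F. (2013). Regular conditional
distributions of continuous max-infinitely divisible random fields.
\emph{Electronic Journal of Probability}, 18, no.~7, 1--21.

\bibitem{GP} Ghomrasni, R. and Menoukeu Pamen, O. (2010). Decomposition of order
statistics of semimartingales using local times. \emph{Stochastic Analysis and
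Applications}, 28; arXiv:0807.5001.

\bibitem{Go} Gordin, M. I. (1969). The central limit theorem for stationary
processes. \emph{Soviet Mathematics Doklady}, 10, 1174--1176.

\bibitem{Ja} Jacod, J. (1998). Rates of convergence to the local time of a
diffusion. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et
Statistiques}, 34, 505--544.

\bibitem{JP} Jacod, J. and Protter, P. (2011). \emph{Discretization of
Processes}. Springer.

\bibitem{JS} Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for
Stochastic Processes}, 2nd edition. Springer.

\bibitem{KSH} Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary
max-stable fields associated to negative definite functions. \emph{Annals of
Probability}, 37, 2042--2065.

\bibitem{LP} Lejay, A. and Pigato, P. (2018). Statistical estimation of the
oscillating Brownian motion. \emph{Bernoulli}, 24; arXiv:1701.02129.

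\bibitem{RY} Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and
Brownian Motion}, 3rd edition. Springer.

\bibitem{Ro} Robert, C. Y. (2018). Power variations for a class of Brown-Resnick
processes. arXiv:1802.09226. A journal version appeared in \emph{Extremes} (2020).

\end{thebibliography}

\end{document}
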